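# Measuring the temperature of a spin glass with unknown couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal objective function of the inverse Ising problem contains the variance $q^\star$ of the couplings it is meant to reconstruct. We ask how many spin configurations are needed to determine this variance, or equivalently the temperature, when the couplings are unknown. We consider $M$ samples from one realisation of the zero-field Sherrington–Kirkpatrick model with $N$ spins and Gaussian couplings. For every $q^\star\neq1$, we show that any diverging number of samples suffices. An explicit estimator has error at most $\min(M,N)^{-\kappa}$ with high probability, where the exponent $\kappa>0$ depends on $q^\star$ and is not explicit in the glass phase. In the paramagnetic phase no bounded number of samples suffices, and the mean square spin-spin correlation gives an asymptotically efficient estimator for $1\ll M\ll N^{1/4}$. In the glass phase that statistic does not concentrate, and we use interaction screening on a single spin instead. The main step is a power-law lower bound on the eigenvalues of the correlation matrix, valid throughout the glass phase without any perturbation of the Hamiltonian.

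---

Methods for the inverse Ising problem have tuning parameters, and their best values depend on the strength of the unknown couplings. For a review, see [1]. Berg's optimal objective function [2] is an example: it is a quadratic function whose offset depends on the variance of the couplings. In the supplement to that paper, Berg proposes to read this variance off a calibration curve for the mean square spin-spin correlation, and notes that the estimate deteriorates as the couplings grow. This raises a question that comes before reconstruction: *how many configurations does it take to measure the temperature of a spin glass whose couplings we do not know?*

Let the couplings $J_{ij}=J_{ji}$, $i<j$, be independent centred Gaussians of variance $q^\star>0$, with $J_{ii}=0$. We observe $M\ge2$ independent samples $s^1,\dots,s^M\in\{\pm1\}^N$ from the Boltzmann measure
$$
G(s)=\frac{e^{U(s)}}{Z},\qquad U(s)=\sum_{i<j}\frac{J_{ij}}{\sqrt N}s_is_j. \tag{1}
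$$
The temperature is $1/\sqrt{q^\star}$, and the glass phase is $q^\star>1$. All samples come from the same couplings, so no average over the disorder is available to the observer.

If the couplings are known up to a factor, pseudolikelihood recovers that factor from a single sample [3,4]. With unknown couplings, Bachschmid-Romano and Opper [5] estimate the coupling strength from $M>N$ samples, using a replica calculation for the paramagnetic phase. Yasuda and Obuchi [6] approximate the marginal likelihood of $q^\star$ by a perturbative expansion, which they find to break down in the glass phase. At low temperatures one can learn the entire coupling matrix from polynomially many samples [7], and then take its variance. For linear models, it is known that the strength of a signal can be estimated from far fewer samples than the signal itself [8].

In this paper, we show that for every $q^\star\ne1$ the number of samples only has to diverge, however slowly. The two phases require different estimators. Proofs not given in the main text are in the Supplemental Material.

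We write $x=s/\sqrt N$, use $\langle\cdot\rangle$ for averages over independent replicas from $G$, and put $R_{12}=x^1\cdot x^2$. Limits are taken as $N\to\infty$ at fixed $q^\star$. The abbreviation w.h.p. means with probability tending to one, and $O_P$ denotes a bound in probability.

**The paramagnetic phase.** With the magnetisations set to their true value zero, Berg's mean square correlation is an affine function of
$$
\hat\chi=\frac{N}{M(M-1)}\sum_{\mu\ne\nu}R_{\mu\nu}^2. \tag{2}
$$
For $q^\star<1$ this estimates the spin-glass susceptibility $\chi=1/(1-q^\star)$. When samples are scarce, no estimator does better.

**Theorem 1.** *(a) For $0<q^\star<1$, uniformly in $M\ge2$,*
$$
\mathbb E(\hat\chi-\chi)^2=\frac{4\chi^2}{M(M-1)}+O(N^{-1/2}).
$$
*(b) Let $I\subset(0,1)$ be an open interval. If $M\to\infty$, every sequence of estimators $T_N$ satisfies*
$$
\liminf_{N\to\infty}\ \sup_{q^\star\in I}\ \frac{M^2}{4\chi^2}\,\mathbb E(T_N-\chi)^2\ge1 .
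$$
*If $M$ is bounded, no estimator is consistent at every point of $I$.*

Thus $\hat\chi$ is asymptotically efficient for $1\ll M\ll N^{1/4}$. Its error is of order $1/M$, because each pair of samples contributes a measurement.

**Correlations in the glass phase.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the normalised correlation matrix $\langle xx^T\rangle$. They sum to one. In the paramagnetic phase they are all of order $1/N$, while for $q^\star>1$ the expectation of $\lambda_1$ stays bounded away from zero [9]. Sinova, Canright and MacDonald [10] proposed the presence of several such large eigenvalues as a signature of replica symmetry breaking. We prove that their number grows at least as a power of the resolution.

**Theorem 2.** *For every $q^\star>1$ there is $\kappa>0$ with the following property. If $\epsilon=\epsilon_N\to0$ and $\epsilon\ge1/N$, then w.h.p. more than $\epsilon^{-\kappa}$ of the eigenvalues $\lambda_j$ exceed $\epsilon$.*

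A power law is what the hierarchical organisation of pure states suggests. The standard proofs of that organisation add a perturbation to the Hamiltonian [11], which an observer of (1) cannot assume. We use neither ultrametricity nor the form of the Parisi measure, apart from the fact that it is not a point mass.

The proof has three parts. If there are few large eigenvalues, each spin is predicted by a linear function of a few collective coordinates. This remains true after a shift of its couplings, which forces the measure to split into few pure states. Next, if there are few states, adding spins cannot select a state with atypical fields, so the fields in a dominant state are Gaussian. Finally, such a state would make the free energy replica symmetric, which it is not.

Theorem 2 also shows that the deterioration noted in [2] persists however many samples are taken. The following statement is a version, for every $q^\star>1$ and all large $N$, of the absence of self-averaging discovered by Pastur and Shcherbina [12].

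**Corollary 3.** *For every $q^\star>1$, $\ \liminf_{N\to\infty}\inf_{M\ge2}\operatorname{Var}(\hat\chi/N)>0$.*

**A thermometer based on one spin.** The large eigenvalues mark directions along which a row of couplings can be measured from few samples. However, these directions depend on that same row. Interaction screening [13] removes the dependence.

Put
$$
n=\min(M,N),\qquad\gamma=n^{-1/4},\qquad\epsilon=n^{-1/32},\qquad y^\mu=s_1^\mu\,(s^\mu_j)_{j>1}/\sqrt N .
$$
Let $\hat w$ minimise the convex objective function
$$
\ln\Big(\frac1M\sum_\mu e^{-w\cdot y^\mu}\Big)+\frac\gamma2|w|^2. \tag{3}
$$
This is the logarithmic form of interaction screening [13], with a quadratic regulariser. We then form the reweighted correlation matrix $\hat S$ and the estimator
$$
\hat S=\frac{\sum_\mu e^{-\hat w\cdot y^\mu}\,y^\mu y^{\mu T}}{\sum_\mu e^{-\hat w\cdot y^\mu}},\qquad
\hat q_1=\frac{|f(\hat S)\hat w|^2}{\operatorname{tr}f(\hat S)^2}. \tag{4}
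$$
Here $f(\lambda)=\min\{1,(\lambda/\epsilon-1)_+\}$ selects the large eigenvalues. We set $\hat q_1=1$ if the denominator vanishes.

The weights in $\hat S$ cancel the visible part of the field on spin 1. As a result, $\hat S$ is nearly independent of the first row of couplings, and $\hat q_1$ is essentially the empirical variance of independent Gaussians. This mechanism does not require any knowledge of the other spins.

**Proposition 4.** *Let $\nu$ be an even probability measure on the unit ball of a Euclidean space, and let $g\sim\mathcal N(0,q^\star I)$. Given $g$, draw $y^1,\dots,y^M$ independently from the measure proportional to $e^{g\cdot y}\nu(dy)$. Define $\hat q_1$ by (3) and (4), with any $n\le M$ tending to infinity. If $\langle yy^T\rangle_\nu$ has at least $d\ge1$ eigenvalues above $2e^{q^\star/2}\epsilon$, then*
$$
\hat q_1-q^\star=O_P(d^{-1/2}+n^{-1/16}),
$$
*uniformly in $\nu$ and in the dimension.*

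We combine the two estimators without assuming that the phase is known:
$$
\hat q=\begin{cases}1-1/\max(\hat\chi,1)&\text{if }\hat\chi\le\sqrt N,\\ \hat q_1&\text{otherwise.}\end{cases}
$$

**Theorem 5.** *For every $q^\star>0$ with $q^\star\ne1$, there is $\kappa>0$ such that, whenever $n=\min(M,N)\to\infty$, w.h.p.*
$$
|\hat q-q^\star|\le n^{-\kappa}.
$$

*Proof.* For $q^\star<1$ this follows from Theorem 1(a). Let $q^\star>1$. Theorem 2, at resolution $n^{-1/8}$, gives $\langle R_{12}^2\rangle=\sum_j\lambda_j^2\ge n^{-1/4}$ w.h.p. Since $\hat\chi/N=\langle R_{12}^2\rangle+O_P(M^{-1/2})$, w.h.p. $\hat\chi>\sqrt N$ and $\hat q=\hat q_1$.

Let $\nu$ be the law of $(x_j)_{j>1}$ in the system with spin 1 removed, and let $g=(J_{1j})_{j>1}$. Then $\nu$ is even and independent of $g$, and the $y^\mu$ have the law in Proposition 4. The marginal of $G$ has density at most $\cosh(g\cdot x)$ with respect to $\nu$. For a unit vector $v$ with $v_1=0$, Cauchy–Schwarz therefore gives
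$$
\langle(v\cdot x)^2\rangle^2\le\langle\cosh^2(g\cdot x)\rangle_\nu\,\langle(v\cdot x)^2\rangle_\nu .
$$
The first factor on the right is $O_P(1)$. By the min-max principle, the $j$th eigenvalue of $\langle xx^T\rangle_\nu$ is at least $\lambda_{j+1}^2$ divided by this factor. Theorem 2, at resolution $\epsilon^{1/3}$, shows that w.h.p. the hypothesis of Proposition 4 holds with $d$ a positive power of $n$. ∎

**Conclusion.** Away from the critical point, the parameter needed to tune the objective functions of [2] can be measured from a vanishing fraction of the $M=\alpha N$ samples used for reconstruction. In the glass phase, the mean square correlation mixes the temperature with the random weights of the pure states. The estimator (4) is insensitive to those weights.

We have not treated $q^\star=1$, external fields, or non-Gaussian couplings. In the glass phase, our exponent comes from a compactness argument, and we have no lower bound on the number of samples. A bounded number may already give an exact reading with positive probability. The marginal stability of pure states [14] suggests this, since it expresses the temperature through the overlaps of four samples in the same state.

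---

## Supplemental Material

We write $t=q^\star$ and $h_i=\sum_jJ_{ij}x_j$. Constants $c,C>0$ depend only on $t$ unless stated otherwise.

### 1. Error bounds in the paramagnetic phase

We use the following overlap moments for $t<1$. They are due to Talagrand and to Bardina, Márquez-Carreras, Rovira and Tindel, and are collected in [9, (3.11)–(3.14)]:
$$
\begin{aligned}
N\,\mathbb E\langle R_{12}^2\rangle&=\chi+O(N^{-1}),\\
N^2\,\mathbb E\langle R_{12}^4\rangle&=3\chi^2+O(N^{-1/2}),\\
N^2\,\mathbb E\langle R_{12}^2R_{13}^2\rangle&=\chi^2+O(N^{-1/2}).
\end{aligned}
$$
Given $J$, take the Hoeffding decomposition $NR_{\mu\nu}^2=\chi_J+u_\mu+u_\nu+w_{\mu\nu}$. Here $\chi_J=N\langle R_{12}^2\rangle$, the term $u_\mu$ is a centred function of $s^\mu$, and $w_{\mu\nu}$ is centred in each argument. Orthogonality and the moments above give
$$
\mathbb E(\chi_J-\chi)^2+\mathbb Eu_1^2=O(N^{-1/2}),\qquad \mathbb Ew_{12}^2=2\chi^2+O(N^{-1/2}).
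$$
Part (a) of Theorem 1 follows from
$$
\mathbb E(\hat\chi-\chi)^2=\mathbb E(\chi_J-\chi)^2+\frac{4\,\mathbb Eu_1^2}{M}+\frac{2\,\mathbb Ew_{12}^2}{M(M-1)}.
$$

For (b), let $\mathcal L=\prod_\mu G(s^\mu)$. The marginal likelihood obeys the heat equation $\partial_t\mathbb E\mathcal L=\frac12\mathbb E\sum_{i<j}\partial_{J_{ij}}^2\mathcal L$. With $C_{ij}=\langle s_is_j\rangle$,
$$
\sum_{i<j}\frac{\partial^2_{J_{ij}}\mathcal L}{\mathcal L}
=\frac1{2N}\sum_{i,j}\Big[\Big(\sum_\mu(s_i^\mu s_j^\mu-C_{ij})\Big)^2-M(1-C_{ij}^2)\Big]
=\frac12\sum_{\mu\ne\nu}w_{\mu\nu}-\sum_\mu u_\mu .
$$
The score is half the conditional expectation of this quantity given the samples. By Jensen's inequality, the Fisher information is at most
$$
\tfrac18M(M-1)\,\mathbb Ew_{12}^2+\tfrac14M\,\mathbb Eu_1^2=(1+o(1))\,\tfrac14M(M-1)\chi^2. \tag{5}
$$

The left side of (5) is at most $CM^2N^2\mathbb E\langle R_{12}^4\rangle$. The functions $t\mapsto N^2\mathbb E\langle R_{12}^4\rangle$ are continuous and pointwise bounded in $N$. By Baire's theorem, they are uniformly bounded on some subinterval of $I$. For a smooth prior $\pi$ supported there, the van Trees inequality [15] and dominated convergence give
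$$
\int\mathbb E(T_N-\chi)^2\,\pi\,dt\ \ge\ \frac{\big(\int\chi^2\pi\,dt\big)^2}{(1+o(1))\frac14M(M-1)\int\chi^2\pi\,dt+\int\pi'^2/\pi\,dt},
$$
where we used $d\chi/dt=\chi^2$. For $M\to\infty$, shrinking the support of $\pi$ proves the first claim. For bounded $M$, the Bayes risk stays bounded away from zero. A consistent estimator, truncated to a bounded range, would have Bayes risk tending to zero. ∎

### 2. Interaction screening

We prove Proposition 4. Let $\Lambda(u)=\ln\langle e^{u\cdot y}\rangle_\nu$, which is even, convex and nonnegative. Write $\langle\cdot\rangle_u$ for averages under $\nu$ tilted by $e^{u\cdot y}$.

With infinitely many samples, (3) becomes $\Lambda(g-w)-\Lambda(g)+\gamma|w|^2/2$. Let $w=w(g)$ be its minimiser, and put
$$
u=g-w,\qquad H=\nabla^2\Lambda(u),\qquad S=\langle yy^T\rangle_u,\qquad \bar S=\mathbb ES .
$$
Then
$$
\langle y\rangle_u=\gamma w,\qquad \gamma|w|^2\le2\Lambda(g),\qquad S=H+\gamma^2ww^T,\qquad \nabla_gu=\gamma(H+\gamma)^{-1}.
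$$
Both $u$ and $w$ are odd, 1-Lipschitz functions of $g$. Hence, for each $y$ in the unit ball, $u\cdot y$ and $w\cdot y$ are centred and sub-Gaussian with variance proxy $t$, as is $g\cdot y$. In particular, Jensen's inequality gives
$$
\bar S\succeq\mathbb E\big[e^{-\Lambda(u)}\big]\langle yy^T\rangle_\nu\succeq e^{-t/2}\langle yy^T\rangle_\nu. \tag{6}
$$

*The matrix $S$ is nearly deterministic.* For a scalar function $F$, we have $\operatorname{Cov}_u(y,F)=H^{1/2}a$ for a vector $a$ with $|a|^2\le\langle F^2\rangle_u$. Therefore
$$
\big|\nabla_g\langle F\rangle_u\big|^2=\big|\gamma(H+\gamma)^{-1}H^{1/2}a\big|^2\le\tfrac\gamma4\langle F^2\rangle_u. \tag{7}
$$
Applied to the entries of $yy^T$, the Gaussian Poincaré inequality gives $\mathbb E\|S-\bar S\|_F^2\le t\gamma/4$.

*The vector $Sw$ is nearly linear in $g$.* Its Jacobian is $S-S\nabla_gu$, plus a term from differentiating $S$. By (7), the squared Frobenius norm of that term is at most $\frac\gamma4\langle(w\cdot y)^2e^{u\cdot y}\rangle_\nu$, whose expectation is at most $C\gamma$. Since $\operatorname{tr}H\le1$, we also have $\|S\nabla_gu\|_F\le\sqrt\gamma/2+2\gamma\Lambda(g)$. Thus $\mathbb E\|\nabla_g(Sw)-\bar S\|_F^2\le C\gamma$. The vector $Sw-\bar Sg$ is odd in $g$, so the Poincaré inequality gives
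$$
\mathbb E|Sw-\bar Sg|^2\le C\gamma .
$$

*Sampling errors.* Let $F$ be $1$, $y$ or $yy^T$. Given $g$, the average $M^{-1}\sum_\mu e^{-w\cdot y^\mu}F(y^\mu)$ has mean $e^{\Lambda(u)-\Lambda(g)}\langle F\rangle_u$ and total variance at most $\langle e^{(2u-g)\cdot y}\rangle_\nu/M=O_P(1/M)$. Moreover, $e^{\Lambda(g)-\Lambda(u)}=O_P(1)$. So the gradient of (3) at $w$ is $O_P(M^{-1/2})$, and strong convexity gives $|\hat w-w|=O_P(\gamma^{-1}M^{-1/2})$.

Replacing $w$ by $\hat w$ changes each normalised weight by a factor of at most $e^{2|\hat w-w|}$. Hence $\|\hat S-S\|_F=O_P(\gamma^{-1}M^{-1/2})$ as well. With $|w|=O_P(\gamma^{-1/2})$ and $\gamma=n^{-1/4}$, we obtain
$$
\|\hat S-\bar S\|_F+|\hat S\hat w-\bar Sg|=O_P(n^{-1/8}).
$$

The function $f$ is $\epsilon^{-1}$-Lipschitz. The function $f(\lambda)/\lambda$ is bounded by $\epsilon^{-1}$ and is $\epsilon^{-2}$-Lipschitz. The same Lipschitz bounds hold for symmetric matrices in Frobenius norm. Since $|\bar Sg|=O_P(1)$,
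$$
\|f(\hat S)-f(\bar S)\|_F+|f(\hat S)\hat w-f(\bar S)g|=O_P(n^{-1/16}).
$$
By (6), $\operatorname{tr}f(\bar S)^2\ge d$. The ratio $|f(\bar S)g|^2/\operatorname{tr}f(\bar S)^2$ therefore has mean $t$ and variance at most $2t^2/d$. ∎

### 3. Few large eigenvalues imply few states

In Sections 3–5, $\epsilon$ is the sequence in Theorem 2. Put
$$
d=\lfloor\epsilon^{-\kappa}\rfloor,\qquad\mathcal A=\{\lambda_{d+1}\le\epsilon\}.
$$
We say that an event holds *w.h.p. on $\mathcal A$* if the probability that $\mathcal A$ occurs without it tends to zero.

A *$(K,\rho,\delta)$-clustering* of $G$ consists of at most $K$ disjoint sets $B_a$ and numbers $q_a\in[0,1]$ such that
$$
G\Big(\big(\textstyle\bigcup_aB_a\big)^c\Big)+\sum_aG^{\otimes2}\big(x,x'\in B_a,\ |x\cdot x'-q_a|>\rho\big)\le\delta .
$$

**Lemma A.** *There is $b>0$, depending only on $t$, such that for all $\rho,\xi>0$ and all sufficiently small $\kappa$, w.h.p. on $\mathcal A$ the measure $G$ has an $(\epsilon^{-\xi},\rho,\epsilon^b)$-clustering.*

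The passage from low-rank moment matrices to finitely many points resembles the flat extension theorem of Curto and Fialkow [16], though we do not use that theorem.

*Proof.* Put $\eta=\epsilon^{1/10}$ and assume $\kappa\le1/10$. Call $J$ *flat* if $\lambda_{d+1}\le8\epsilon$. For flat $J$, let $P$ project onto the eigenvalues above $8\epsilon$. Write $\sigma=Px$, $w_i=\sqrt NPe_i$ and $\ell_i=w_i\cdot x$.

**Step 1. Linear prediction of a spin.** We have $N^{-1}\sum_i|w_i|^2\le d$. For every $p\ge0$, Bessel's inequality gives
$$
\frac1N\sum_i\big\|\langle(s_i-\ell_i)x^{\otimes p}\rangle\big\|^2=\big\|\langle(x-\sigma)\otimes x^{\otimes p}\rangle\big\|^2\le8\epsilon .
$$
For a power series $F=\sum_pF_p\cdot x^{\otimes p}$, put $\|F\|_\circ=\sum_p2^p\|F_p\|$, with Euclidean norms on tensors. This norm is submultiplicative. Call site $i$ *good* if
$$
|w_i|\le\eta^{-1}\quad\text{and}\quad|\langle(s_i-\ell_i)F\rangle|\le\eta^4\|F\|_\circ\ \text{ for all }F .
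$$
Sum the preceding bound with weights $4^{-p}$ and apply Markov's inequality. This shows that the fraction of bad sites is at most $C\eta$. By symmetry between sites,
$$
\mathbb P(J\text{ flat},\ i\text{ bad})\le C\eta. \tag{8}
$$

**Step 2. Shifting a row.** Fix $i$ and $\theta\in[0,1]$, and draw $x'$ from $G$. Let $J'$ arise from $J$ by adding $\theta x'_j$ to $J_{ij}=J_{ji}$ for all $j\ne i$. Its Boltzmann measure is $G'\propto e^{s_iy}G$, where $y=\theta\sum_{j\ne i}x_j'x_j$. The density of $G'$ with respect to $G$ lies in $[e^{-2},e^2]$, so $J'$ is flat on $\mathcal A$.

For each value of $x'$, bound $G(x')$ by $e^2G'(x')$ and change variables in the Gaussian integral. This gives
$$
\mathbb P(\mathcal A,\ i\text{ bad for }J')\le e^2\,\mathbb E\big[\mathbf 1_{\{J\text{ flat},\,i\text{ bad}\}}\langle e^{\theta h_i/t}\rangle\big]\le C\sqrt\eta. \tag{9}
$$
The last step uses (8), Cauchy–Schwarz and $\mathbb E\langle e^{2|h_i|/t}\rangle\le C$. To see this moment bound, remove site $i$. The field $h_i$ is then Gaussian, and restoring the site introduces a density of at most $\cosh h_i$.

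Suppose $i$ is good for both $J$ and $J'$, with linear predictors $\ell$ and $\ell'=w'\cdot x$. Consider
$$
\begin{aligned}
E&=(\sinh y+\ell\cosh y)-\ell'(\cosh y+\ell\sinh y)\\
&=(s_i-\ell')e^{s_iy}-(s_i-\ell)(\cosh y-\ell'\sinh y).
\end{aligned}
$$
The first expression gives $\|E\|_\circ\le C\eta^{-2}$. Multiply the second by $E$ and average over $G$. Goodness for $J'$ bounds the first term by $C\eta^2$, and goodness for $J$ bounds the second by $C\eta$. Hence $\langle E^2\rangle\le C\eta$.

Where $|\ell_i|<1$, put $\zeta_i=\operatorname{artanh}\ell_i$. There we have $|\tanh(\zeta_i+y)-\ell'|\le e|E|$.

Let $r(x,x')=\sigma\cdot\sigma'$. Replacing $\ell'$ by $w'\cdot\sigma$ costs at most $\sqrt{8\epsilon}/\eta$ in $L^2(G)$. Replacing $y$ by $\theta r$ costs at most $\sqrt{8\epsilon}+1/N$. Set $w'=0$ whenever either goodness condition fails. By (8) and (9),
$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\Big\langle\mathbf 1_{\{|\ell_i(x)|<1\}}\big(\tanh(\zeta_i(x)+\theta r(x,x'))-w'(x')\cdot\sigma\big)^2\Big\rangle\Big]\le C\sqrt\eta. \tag{10}
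$$
As a kernel in $(x,x')$, the function $w'(x')\cdot\sigma$ has rank at most $d$.

**Step 3. Unsaturated sites.** W.h.p. $\|J\|\le3\sqrt{tN}$. In the Gibbs variational principle, use the product measure with mean $(1-2\delta)s$. This gives
$$
\ln Z\ge U(s)+N\delta\ln(1/\delta)-C\delta N ,
$$
so $\max_sG(s)\le e^{-cN}$.

Cover the unit ball of the range of $P$ by $e^{o(N)}$ balls of radius $\sqrt{c_0}$. Counting configurations in Hamming balls shows that, for a sufficiently small constant $c_0$,
$$
G(|\sigma|^2>1-3c_0)\le e^{-cN}.
$$
For all other configurations, $N^{-1}\sum_i\ell_i^2=|\sigma|^2\le1-3c_0$. At least a fraction $c_0$ of the sites then satisfy $|\ell_i|\le1-c_0$.

Let $m=\lceil c_1\ln(1/\epsilon)\rceil$, where $c_1$ is small enough that $(4e)^m\eta^{1/8}\le e^{-m}$. By exchangeability of the sites and Markov's inequality, w.h.p. on $\mathcal A$ the sets
$$
V_i=\{x:|\ell_i(x)|\le1-c_0\},\qquad i\le m,
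$$
cover all but $G$-mass $e^{-c_0m/2}+e^{-cN}$.

**Step 4. Powers of the overlap have low rank.** Write $\tanh(\zeta+z)=\sum_pa_p(\zeta)z^p$. For real $\zeta$, Cauchy's estimate gives $|a_p|\le2$. Let $\tau=1/(4e^2)$ and $\theta_j=\tau j/m$ for $0\le j\le m$.

The absolute values of the coefficients of all Lagrange polynomials at the nodes $j/m$ sum to at most $4^mm^m/m!\le(4e)^m$. Interpolating the Taylor polynomial of degree $m$ therefore gives numbers $c_{pj}$, with $\sum_j|c_{pj}|\le(4e)^m$, such that
$$
\Big|\tau^pa_p(\zeta)r^p-\sum_jc_{pj}\tanh(\zeta+\theta_jr)\Big|\le e^{-m}\qquad(p\le m,\ |r|\le1).
$$
W.h.p. on $\mathcal A$, the $L^2(G^{\otimes2})$ errors in (10) are at most $\eta^{1/8}$ for all $i\le m$ and all $\theta_j$. Hence $\mathbf 1_{V_i}a_p(\zeta_i)r^p$ is within $2\tau^{-p}e^{-m}$ of a kernel of rank at most $(m+1)d$.

On $V_i$ the number $\zeta_i$ is bounded. For bounded $\zeta$ and all $p$ exceeding a constant $p_0$,
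$$
\max\{|a_{p-1}(\zeta)|,|a_p(\zeta)|\}\ge c^p .
$$
Indeed, in the expansion $a_p=(-1)^p\sum_{l\in\mathbb Z}(\zeta-i\pi(l+\frac12))^{-p-1}$ the two nearest poles dominate, and $\max\{|\cos p\varphi|,|\cos(p+1)\varphi|\}\ge|\sin\varphi|/2$.

Split $V_i$ according to which coefficient is large, and divide by that coefficient. If it is $a_{p-1}$, multiply also by $r$, which increases the rank by a factor of at most $d$. Patch the resulting kernels together over a disjoint refinement of the sets $V_i$. For $p\le p_0$, the kernel $r^p$ has rank at most $d^{p_0}$ anyway.

Together with Step 3, this gives a constant $b_0>0$ such that, for every $p\le b_0\ln(1/\epsilon)$, the kernel $r^p$ is within $\epsilon^{b_0}$ in $L^2(G^{\otimes2})$ of a kernel of rank at most
$$
D=2m(m+1)d^2+d^{p_0}\le\epsilon^{-C\kappa}.
$$

**Step 5. Counting states.** The kernel $r^p$ has the same nonzero eigenvalues as the second-moment matrix of $\sigma^{\otimes p}$. By Step 4, all but the first $D$ are at most $\epsilon^{b_0}$. The sum of these remaining eigenvalues is
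$$
T_p=\min_{\dim W\le D}\big\langle\operatorname{dist}(\sigma^{\otimes p},W)^2\big\rangle .
$$
Let $W$ attain the minimum. The space $W\otimes\operatorname{ran}P$ shows that the eigenvalues of $r^{p+1}$ beyond the first $Dd$ sum to at most $T_p$. Thus $T_{p+1}\le T_p+Dd\,\epsilon^{b_0}$. Since $T_1=0$, we obtain $T_p\le\epsilon^{b_0/2}$ throughout the range of Step 4, provided $\kappa$ is small.

Take $p=\lfloor b'\ln(1/\epsilon)\rfloor$, with $b'\le b_0$ so small that $\epsilon^{b_0/8}\le\rho^p/4$. Outside a set of mass $\epsilon^{b_0/4}$, every $\sigma$ with $|\sigma|\ge\rho$ has $(\sigma/|\sigma|)^{\otimes p}$ within $1/4$ of $W$. Decrease $\kappa$ so that $e^{-p\rho^2}\le1/(8D)$.

Suppose $4D$ such vectors $\sigma$ had pairwise cosines at most $1-\rho^2$ in absolute value. The Gram matrix of their normalised tensor powers would have norm at most $3/2$. The squared norms of their projections on $W$ would then sum to at most $3D/2$. This sum is at least $\frac{15}{16}\cdot4D$, a contradiction.

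It follows that, outside the exceptional set, $CD/\rho$ balls of radius $3\rho$, with centres $v_a$ in the unit ball, cover all values of $\sigma$. Make the corresponding cells disjoint and put $q_a=|v_a|^2$. Within a cell, $|r-q_a|\le6\rho$. Finally, $\langle(x\cdot x'-r)^2\rangle\le8\epsilon$. Rescaling $\rho$ and decreasing $\kappa$ proves the lemma with $b=b_0/5$. ∎

### 4. Few states imply a replica-symmetric state

For $q\in[0,1]$, let $\mathbb P_q$ be the following law of a sequence $(s^l,h^l)_{l\ge1}$. Draw $z\sim\mathcal N(0,tq)$. Given $z$, draw independent signs $s^l$ with mean $\tanh z$, and put
$$
h^l=z+t(1-q)s^l+\sqrt{t(1-q)}\,\omega^l ,
$$
with independent standard Gaussians $\omega^l$.

Let $\mathcal F$ be a finite family of Lipschitz functions of $(s^l,h^l)_{l\le L}$, each bounded by one in absolute value. For $\phi\in\mathcal F$, let $\phi_i$ be its value on the spins and fields of $L$ replicas at site $i$. Write $\langle\cdot\rangle_B$ for averages over replicas from $G(\cdot\mid B)$. A set $B$ is an *$(\mathcal F,\delta)$-RS state* if $G(B)\ge1/N$ and, for some $q$,
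$$
\langle|R_{12}-q|\rangle_B\le\delta,\qquad\Big\langle\Big|\frac1N\sum_i\phi_i-\mathbb E_q\phi\Big|\Big\rangle_B\le\delta\quad(\phi\in\mathcal F).
$$

**Lemma B.** *For every $\mathcal F$ and $\delta>0$ there is $\kappa>0$ such that, w.h.p. on $\mathcal A$, an $(\mathcal F,\delta)$-RS state exists.*

*Proof.* It suffices to obtain errors $O(\delta)$. Put $k=\lfloor b_1\ln(1/\epsilon)\rfloor$. We choose $\rho$, then $b_1$, then $\xi$ sufficiently small, and finally take $\kappa$ from Lemma A. Let $K=\epsilon^{-\xi}$.

**Step 1. Clusters in the cavity.** Remove the first $k$ sites, and let $\nu$ be the Boltzmann measure of the remaining spins. We can ignore the couplings among the removed sites. Since $k\le\ln N$, w.h.p. they change energies and fields by $o(1)$, uniformly in the configuration. The fields $h_1,\dots,h_k$ are then independent Gaussian processes with covariance $t\,x\cdot x'$, independent of $\nu$.

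The marginal $\bar G$ of the remaining spins has density proportional to $\prod_{i\le k}\cosh h_i$ with respect to $\nu$. W.h.p. $\langle\prod_i\cosh^2h_i\rangle_\nu\le e^{3tk}$. Consequently, for all sets $B$,
$$
e^{-2tk}\nu(B)\le\bar G(B)\le e^{2tk}\nu(B)^{1/2}. \tag{11}
$$

Extend each cavity configuration by the most probable values of the $k$ spins, and pull back the clustering of Lemma A. By (11), for small $b_1$ this gives a $(K,2\rho,\epsilon^{b/2})$-clustering of $\nu$. Whenever such a clustering exists, choose one *as a function of $\nu$ alone*.

Discard the cells of $\nu$-mass below $\epsilon^{b/8}$. By (11), the remaining cells carry $G$-mass $1-o(1)$, so one of them has $G$-mass at least $1/(2K)$. Under $\nu_a=\nu(\cdot\mid B_a)$, for any remaining cell, two replicas have overlap within $2\rho$ of $q_a$ except with probability $\epsilon^{b/4}$.

**Step 2. Fields in one cluster.** Fix a remaining cell, write $q=q_a$, and fix $\phi\in\mathcal F$. For $|v|\le1$, put
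$$
\Theta_i=\sum_{s\in\{\pm1\}^L}\exp\Big(\sum_ls^lh_i(x^l)+v\,\phi\big((s^l,h_i(x^l))_l\big)\Big),\qquad
\Psi(v)=\ln\Big\langle\prod_{i\le k}\Theta_i\Big\rangle_{\nu_a^{\otimes L}} .
$$
Add the $k$ factors one at a time. At each stage, the tilted measure on $L$-tuples has density at most $e^k\prod\Theta_i$, and the moments of this bound are $e^{O(k)}$. For small $b_1$, Cauchy–Schwarz shows that all overlaps between distinct replicas remain within $2\rho$ of $q$ with probability $1-o(1)$.

The next factor is independent of this measure. Its expected contribution to $\Psi$ is therefore $\psi(v)+o_\rho(1)+o(1)$, where
$$
\psi(v)=\mathbb E_z\ln\mathbb E_\omega\sum_s\exp\Big(\sum_ls^lh^l+v\phi\Big),\qquad h^l=z+\sqrt{t(1-q)}\,\omega^l ,
$$
and $o_\rho(1)\to0$ as $\rho\to0$, uniformly in $q$. To verify this, replace the average of the new factor by an average over $n_0$ independent tuples. The factor is bounded below and has bounded moments, so the error in the expected logarithm is $O(n_0^{-1/2})$. The resulting expectation is a continuous function of finitely many overlaps. Let $N\to\infty$, then $\rho\to0$, then $n_0\to\infty$.

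The function $\Psi(v)$ is $O(\sqrt k)$-Lipschitz in the Gaussian couplings. For small $\rho$, Gaussian concentration thus gives
$$
|\Psi(v)-k\psi(v)|\le\delta^2k/32\qquad(v=0,\pm\delta/2),
$$
except with probability $e^{-c'k}$, where $c'>0$ depends on $t,\mathcal F,\delta$. For small $\xi$, a union bound makes this hold in all cells simultaneously.

We have $\psi'(0)=\mathbb E_q\phi$ and $0\le\psi''\le1$. By Chernoff's bound, under $G(\cdot\mid B_a)^{\otimes L}$ the average $k^{-1}\sum_{i\le k}\phi_i$ is within $\delta$ of $\mathbb E_q\phi$ with probability $1-o(1)$. The density bound above also gives $\langle|R_{12}-q|\rangle_{B_a}\le3\rho$.

**Step 3. All sites.** Under the joint law of the couplings and $L$ replicas, the $\phi_i$ are exchangeable. Hoeffding's inequality for sampling without replacement and Markov's inequality give, w.h.p.,
$$
G^{\otimes L}\Big(\Big|\frac1k\sum_{i\le k}\phi_i-\frac1N\sum_i\phi_i\Big|>\delta\Big)\le e^{-\delta^2k/4}.
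$$
Conditioning all replicas on the cell of mass at least $1/(2K)$ costs a factor $(2K)^L$. For small $\xi$ the bound still tends to zero. This cell is the required state. ∎

### 5. No state is replica symmetric

We use two published results.

First, $N^{-1}\ln Z$ converges in probability to the minimum $F$ of the Parisi functional [17]. For $t>1$ the minimiser is not a point mass [18,19]. Hence, for every $q\in[0,1]$,
$$
F<\mathbb E\ln2\cosh z+\tfrac t4(1-q)^2,\qquad z\sim\mathcal N(0,tq). \tag{12}
$$

Second, we use the generalised TAP formula of Chen, Panchenko and Subag [20]. For a distribution function $\zeta$ on $[0,1]$, let $\Phi_\zeta$ solve
$$
\partial_u\Phi=-\tfrac t2\big(\partial_y^2\Phi+\zeta(u)(\partial_y\Phi)^2\big),\qquad\Phi(1,y)=\ln2\cosh y .
$$
For $m\in[-1,1]^N$ and $q_m=|m|^2/N$, put
$$
\mathrm{TAP}_t(m,\zeta)=\frac1N\sum_i\inf_y\big[\Phi_\zeta(q_m,y)-m_iy\big]-\frac t2\int_{q_m}^1u\,\zeta(u)\,du ,
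$$
and let $\mathrm{TAP}_t(m)=\inf_\zeta\mathrm{TAP}_t(m,\zeta)$. Their theorem states that, for any tolerance, for sufficiently small $\varepsilon$ and sufficiently large $r$, w.h.p.
$$
\frac1{rN}\ln\sum_{s^1,\dots,s^r}\exp\sum_{l\le r}\big[U(s^l)-U(m)\big] \tag{13}
$$
is within that tolerance of $\mathrm{TAP}_t(m)$, simultaneously for all $m$. The sum runs over tuples for which all $s^l\cdot m/N$, and all $s^l\cdot s^{l'}/N$ with $l\ne l'$, are within $\varepsilon$ of $q_m$. The diagonal couplings included in [20] affect (13) by $o(1)$.

**Lemma C.** *For $t>1$ there are $\mathcal F$ and $\delta>0$ such that w.h.p. no $(\mathcal F,\delta)$-RS state exists.*

*Proof.* By a diagonal argument, choose sets of coupling matrices, of probability tending to one, such that the following holds along every sequence of matrices from these sets. We have $\|J\|\le3\sqrt{tN}$ and $N^{-1}\ln Z\to F$. In addition, the TAP formula applies to $\sqrt{t'/t}\,J$ for $t'=t$ and for every rational $t'>t$.

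Suppose the lemma is false. Let $\mathcal F$ exhaust a countable convergence-determining family, and let $\delta\to0$. We obtain a subsequence of such matrices, sets $B$ with $G(B)\ge1/N$, and a number $q$ with two properties. Under $G(\cdot\mid B)$, the overlap converges in probability to $q$. The empirical law of the spins and fields of any fixed number of replicas converges in probability to the corresponding marginal of $\mathbb P_q$.

Let $m=\langle s\rangle_B$. The moments $N^{-1}\sum_im_i^L$ are averages of $\prod_{l\le L}s_i^l$, so the empirical law of the $m_i$ converges to that of $\tanh z$. In particular, $q_m\to q=\mathbb E\tanh^2z$. Gaussian integration by parts gives $\mathbb Ez\tanh z=tq(1-q)$.

The bound $N^{-1}\sum_ih_i^2\le9t$ allows us to truncate the fields. We find
$$
\frac{U(s)}N\to\tfrac12\mathbb E_q[s^1h^1]=\tfrac t2(1-q^2),\qquad
\frac{U(m)}N\to\tfrac12\mathbb E_q[s^1h^2]=tq(1-q),
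$$
the first limit being in probability under $G(\cdot\mid B)$. The two limits differ by $\frac t2(1-q)^2$.

With probability tending to one, $r$ replicas from $B$ satisfy the constraints in (13). Restricting (13) to such tuples gives, for the values $t'\ge t$ above,
$$
\mathrm{TAP}_{t'}(m)\ge F-tq(1-q)+\big(\sqrt{t'/t}-1\big)\tfrac t2(1-q)^2-o(1). \tag{14}
$$
Dropping the constraints in (13) gives the matching upper bound at $t'=t$:
$$
\mathrm{TAP}_t(m)=F-tq(1-q)+o(1). \tag{15}
$$

Let $\zeta=\zeta_N$ attain $\mathrm{TAP}_t(m)$ up to $o(1)$. For $t'>t$ and $u\ge q_m$, define
$$
\zeta'(u)=\zeta\big(q_m+(u-q_m)t'/t\big),
$$
with $\zeta=1$ to the right of 1. A change of time in the Parisi equation shows that the solution for $(t',\zeta')$ at time $q_m$ equals $\Phi_\zeta(q_m,\cdot)+(t'-t)(1-q_m)/2$. Consequently,
$$
\mathrm{TAP}_{t'}(m,\zeta')=\mathrm{TAP}_t(m,\zeta)+\frac{t'-t}4(1-q_m)^2-\Big(\frac1t-\frac1{t'}\Big)V_N,
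$$
where
$$
V_N=\frac{t^2}2\int_{q_m}^1(u-q_m)(1-\zeta(u))\,du .
$$
Comparison with (14) and (15) yields
$$
\Big(\frac1t-\frac1{t'}\Big)\limsup_NV_N\le\frac{(1-q)^2}4\big(\sqrt{t'}-\sqrt t\big)^2 .
$$
Letting $t'\downarrow t$ gives $V_N\to0$, and hence $\int_{q_m}^1(1-\zeta)\to0$.

The solution $\Phi_\zeta$ is Lipschitz in $\zeta$, from $L^1$ to the supremum norm [11]. We may therefore evaluate the limit of $\mathrm{TAP}_t(m)$ at $\zeta\equiv1$:
$$
\mathrm{TAP}_t(m)\to\mathbb E[\ln2\cosh z-z\tanh z]+\tfrac t4(1-q)^2 .
$$
By (15), $F$ equals the right side of (12), a contradiction. ∎

*Proof of Theorem 2.* Take $\mathcal F$ and $\delta$ from Lemma C, and then $\kappa$ from Lemma B. None of them depends on the sequence $\epsilon_N$. The two lemmas together give $\mathbb P(\mathcal A)\to0$. ∎

### 6. Fluctuations of the mean square correlation

We prove Corollary 3. Since $\mathbb E[\hat\chi/N\mid J]=\langle R_{12}^2\rangle$, it suffices to bound the variance of $\langle R_{12}^2\rangle$ from below. Put $c_N=\mathbb E\langle R_{12}^2\rangle$.

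The Ghirlanda–Guerra identities for the squared overlap hold in the model (1) without perturbation [21]. Up to $o(1)$, they give
$$
\mathbb E\langle R_{12}^2R_{13}^2\rangle=\tfrac12\big(\mathbb E\langle R_{12}^4\rangle+c_N^2\big),\qquad
\mathbb E\langle R_{12}^2R_{34}^2\rangle=\tfrac13c_N^2+\tfrac23\,\mathbb E\langle R_{12}^2R_{13}^2\rangle .
$$
Hence
$$
\operatorname{Var}\langle R_{12}^2\rangle=\tfrac13\,\mathbb E\langle(R_{12}^2-c_N)^2\rangle+o(1).
$$

Suppose this tends to zero along a subsequence. The covariance operator of $xx^T$ has the same nonzero spectrum as the doubly centred kernel $R_{12}^2$. Its norm is thus at most $\langle(R_{12}^2-c_N)^2\rangle^{1/2}$, which tends to zero in probability.

Let $a_1,a_2$ be the coordinates of $x$ along the first two eigenvectors of $\langle xx^T\rangle$. The thermal variances of $a_1^2$, $a_2^2$ and $a_1a_2$ all tend to zero, and $\langle a_1a_2\rangle=0$. Therefore
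$$
\lambda_1\lambda_2=\langle a_1^2a_2^2\rangle+o(1)=o(1)
$$
in probability. This contradicts Theorem 2, applied with $\epsilon_N\to0$ sufficiently slowly. ∎
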